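# A short proof of the large-deviation estimate for a corrected adaptive stochastic fast gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tyurin (2017) stated that an adaptive mini-batch method of similar triangles reaches accuracy $4\epsilon$ with probability $1-3\beta$. We show that this is false for the method as printed, so the literal statement has no proof. We change one line of the method and give a short proof of the same estimate, with the same line search, batch size, number of steps and constants.

**Keywords:** fast gradient method, composite optimization, stochastic optimization, backtracking, large deviations.

**UDC** 519.85

## 1. Introduction

Mini-batches let a fast gradient method work with noisy gradients, and backtracking lets it follow the local smoothness of the objective. Tyurin [1] combined the two for composite problems with an inexact oracle. His main theorem gives $F(x_N)-F(x_*)\le4\epsilon$ with probability $1-3\beta$ after $N=O(\sqrt{LR^2/\epsilon})$ steps. The last of its eight lemmas treats the errors of the accepted batches as martingale differences, although acceptance depends on those errors.

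This gap is known. Ogal'tsov and Tyurin [2] described it and restated the result as a conjecture. Dvinskikh et al. [3] use a union bound over the sequences of accepted constants, and their sample bound loses the cube of the ratio of the largest to the smallest admissible constant. The revised paper of Gasnikov and Nesterov [4] exhibits the bias on an example. It obtains a guarantee in expectation using a different test with exact function values, non-decreasing constants, and batches enlarged according to the number of rejections. Other approaches impose accuracy conditions on biased gradients [5] or avoid line search [6, 7].

In Section 3 we show that the error of the original method can be of order $N^{1/10}\epsilon$ with probability tending to one. This refutes both the theorem of [1] and the conjecture of [2]. Some change is therefore necessary, and **our theorem concerns the method with one line changed**: after a trial is accepted, the mirror step is recomputed with a new batch and half the step size. We also state two side conditions, $V(x_*,x_0)\le R^2$ and $\delta\le\epsilon$, which [1] needs but omits.

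The proof in Section 2 consists of one deterministic inequality and three tail bounds. It needs no induction on probabilities, no count of rejected trials and no enumeration of step-size sequences. The only outside result, apart from textbook facts, is the vector concentration inequality [8] that defines the constant $\kappa$ in the method.

Several ingredients are borrowed. Separate gradient and mirror steps go back to Nesterov [9], and the potential function is standard [10]. Two prox-steps from one centre with independent samples appear in stochastic mirror-prox [11] and, with line search, in [12]. Separate batches for the step and for the step size are used in [7]. The new points are the halved second step, which lets the original test stay unchanged, and the counterexample.

## 2. Adaptive mirror method of similar triangles with a resampled mirror step

Let $Q\subset\mathbb R^n$ be convex and compact, and let $f,h$ be convex and continuous on $Q$. We minimize $F=f+h$ over $Q$. Let $x_*$ be a minimizer and $F_*=F(x_*)$. Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$.

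**Definition 1.** For a prox-function $d$, 1-strongly convex with respect to $\|\cdot\|$, the Bregman divergence is
$$V(x,y)=d(x)-d(y)-\langle\nabla d(y),x-y\rangle\ge\tfrac12\|x-y\|^2 .$$
As usual, $d$ is assumed differentiable at every point used as the second argument.

**Definition 2** ([1]). A stochastic $(\delta,L)$-oracle returns at $y\in Q$ a number $f_\delta(y)$ and a random vector $\nabla f_\delta(y)+\zeta$ such that
$$0\le f(x)-f_\delta(y)-\langle\nabla f_\delta(y),x-y\rangle\le\tfrac L2\|x-y\|^2+\delta\qquad(x\in Q),\tag{1}$$
$$\mathbb E\zeta=0,\qquad \mathbb E\exp(\|\zeta\|_*^2/\sigma^2)\le e.\tag{2}$$
Each call uses new independent randomness. Taking $x=y$ in (1) gives $f_\delta\le f\le f_\delta+\delta$.

Let $x_0\in Q$ be the starting point, and let $R>0$ satisfy $R\ge\operatorname{diam}Q$ and $R^2\ge V(x_*,x_0)$. This is the constant $R_Q$ of [1], where the second inequality is used tacitly in the proof of the theorem. In the Euclidean set-up it follows from the first.

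Let $\kappa$ be the regularity constant of $(\mathbb R^n,\|\cdot\|_*)$ in the sense of [8]; it equals 1 for the Euclidean norm. For $\epsilon>0$ and $0<\beta<1/3$ put
$$t=\sqrt{\frac{12LR^2}{\epsilon}},\qquad N=\lceil t\rceil,\qquad \Omega=\sqrt{6\ln\frac N\beta},\qquad \widetilde\Omega=2(\sqrt\kappa+\Omega)^2,\qquad q=\frac{\beta^2}{N^2}.$$
The parameters $N,\Omega,\widetilde\Omega$ are those of [1].

**Lemma 1.** *Let $S$ be a sum of $\ell$ independent vectors satisfying (2). For all $w\ge1$ and $z\in\mathbb R^n$,*
$$\mathbb P\Big(\|S\|_*>w\sigma\sqrt{\ell\widetilde\Omega}\Big)\le \frac qw,\qquad \mathbb E\,e^{\langle S,z\rangle}\le e^{\ell\sigma^2\|z\|^2}.$$

*Proof.* Theorem 2.1(ii) of [8] states that $\mathbb P(\|S\|_*\ge(\sqrt{2\kappa}+\sqrt2\,\gamma)\sigma\sqrt\ell)\le e^{-\gamma^2/3}$ for all $\gamma\ge0$. With $\gamma=w\Omega$ it bounds our probability by $q^{w^2}$, which is at most $q/w$ because $q<1/e$.

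The second bound is standard (cf. [13]), and it suffices to treat one summand $\zeta$. Put $X=\langle\zeta,z\rangle$ and $a=\sigma\|z\|$. If $a\le1$, then $e^X\le X+e^{X^2}$ and Jensen's inequality give $\mathbb Ee^X\le e^{a^2}$. If $a>1$, then $X\le\frac12(a^2+\|\zeta\|_*^2/\sigma^2)$ gives $\mathbb Ee^X\le e^{(a^2+1)/2}\le e^{a^2}$. ∎

---

**Method**

**Given:** $x_0$, the parameters above, and any $L_0\in(0,L]$.

**Step 0.** Set $u_0=x_0$ and $A_0=0$.

**Step $k=1,\dots,N$.** Set $M=L_{k-1}/2$ and make a *trial*:
$$\alpha=\frac{1+\sqrt{1+4A_{k-1}M}}{2M},\quad A=A_{k-1}+\alpha,\quad y=\frac{\alpha u_{k-1}+A_{k-1}x_{k-1}}{A},\quad m=\Big\lceil\frac{3\sigma^2\widetilde\Omega\alpha}{\epsilon}\Big\rceil .$$
Let $g$ be the mean of $m$ new stochastic gradients at $y$, and compute
$$v=\arg\min_{z\in Q}\big\{V(z,u_{k-1})+\alpha(\langle g,z\rangle+h(z))\big\},\qquad x=\frac{\alpha v+A_{k-1}x_{k-1}}{A}.$$
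Check whether
$$f_\delta(x)\le f_\delta(y)+\langle g,x-y\rangle+\frac M2\|x-y\|^2+\frac{3\sigma^2\widetilde\Omega}{Mm}+\delta.\tag{3}$$
If (3) fails, double $M$ and make a new trial. Otherwise accept the trial, and denote its $M,\alpha,A,y,m,g,x$ by $L_k,\alpha_k,A_k,y_k,m_k,g_k,x_k$. Let $g_k'$ be the mean of $m_k$ further stochastic gradients at $y_k$, and set
$$u_k=\arg\min_{z\in Q}\big\{2V(z,u_{k-1})+\alpha_k(\langle g'_k,z\rangle+h(z))\big\}.\tag{4}$$

---

The *original method* of [1] has $u_k=v$ in place of (4) and is otherwise identical.

In every trial, with $\rho^2=\sigma^2\widetilde\Omega/m$, we have
$$A=M\alpha^2,\qquad \alpha\ge1/M,\qquad \rho^2\le\epsilon/(3\alpha).\tag{5}$$
Noise enters the analysis through two quantities:
$$D_k=\alpha_k\langle g_k-g_k',u_k-u_{k-1}\rangle-V(u_k,u_{k-1}),\qquad Z_k=\alpha_k\langle g_k'-\nabla f_\delta(y_k),x_*-u_{k-1}\rangle .$$

**Lemma 2.** *With probability at least $1-3\beta$, all $N$ steps are completed and, for every $k\le N$,*
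$$\text{(a) } L_k\le\frac{12L}5,\qquad\text{(b) } D_k\le\frac{\alpha_k\epsilon}3,\qquad\text{(c) }\sum_{i=1}^kZ_i\le\frac{A_k\epsilon+R^2}6 .$$

*Proof.* Let $\bar L$ be the number of the form $2^jL_0$ in $[6L/5,12L/5)$. Interrupt the run if a trial with $M=\bar L$ is rejected. Then each step tries each value $M=2^{-i}\bar L$, $i\ge0$, at most once, and tries no other value. We apply Lemma 1 conditionally on the past.

(a) If $\|g-\nabla f_\delta(y)\|_*\le\rho$, then (1) gives, with $r=\|x-y\|$,
$$f_\delta(x)-f_\delta(y)-\langle g,x-y\rangle-\delta\le\frac L2r^2+\rho r\le\Big(\frac L2+\frac M{12}\Big)r^2+\frac{3\rho^2}M .$$
For $M=\bar L$ this implies (3). By Lemma 1 with $w=1$, the run is interrupted with probability at most $Nq\le\beta^2$.

(b) We may imagine that a second batch $g'$ is drawn in every trial and discarded on rejection. Then $m(g-g')$ is a sum of $2m$ independent vectors satisfying (2). Take $w=\max\{1,\sqrt{\alpha\epsilon/(6R^2)}\}$. By Lemma 1 and (5),
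$$\Delta:=\|g-g'\|_*\le\sqrt2\,w\rho\le\max\Big\{\sqrt{\frac{2\epsilon}{3\alpha}},\ \frac{\epsilon}{3R}\Big\}\tag{6}$$
except with probability $q/w\le qR\sqrt{6M/\epsilon}\le qN\sqrt{M/(2L)}$. Sum over the $N$ steps and over $M=2^{-i}\bar L$. The probability that (6) ever fails is at most $qN^2\sqrt{6/5}\,(2+\sqrt2)<4\beta^2$. For an accepted trial, (6) gives
$$D_k\le\max_{0\le r\le R}\big(\alpha\Delta r-\tfrac12r^2\big)\le\min\big\{\tfrac12\alpha^2\Delta^2,\ \alpha R\Delta\big\}\le\frac{\alpha\epsilon}3 .$$

(c) The batch $g_k'$ is drawn after $\alpha_k,m_k,y_k,u_{k-1}$ are fixed. Put $\lambda=\widetilde\Omega/(2R^2)$. By Lemma 1 and (5), the conditional expectation of $e^{\lambda Z_k}$ is at most
$$\exp(\lambda^2\alpha_k^2\sigma^2R^2/m_k)\le \exp(\lambda\alpha_k\epsilon/6).$$
Hence $\exp\big(\lambda\sum_{i\le k}(Z_i-\alpha_i\epsilon/6)\big)$, kept constant after an interruption, is a nonnegative supermartingale starting at 1. By the maximal inequality, (c) fails with probability at most $e^{-\lambda R^2/6}=e^{-\widetilde\Omega/12}\le\beta$.

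The total failure probability is at most $5\beta^2+\beta\le3\beta$. ∎

**Lemma 3.** *Let $\Phi_k=A_k(F(x_k)-F_*)+2V(x_*,u_k)$. After every completed step,*
$$\Phi_k\le\Phi_{k-1}+\alpha_k\epsilon+2\delta A_k+D_k+Z_k .$$

*Proof.* Use the notation of the accepted trial. Put $u=u_{k-1}$, $g'=g'_k$ and $\psi_g(z)=\alpha(\langle g,z-u\rangle+h(z))$. Since $x-y=\frac\alpha A(v-u)$, relations (5) give $\frac{AM}2\|x-y\|^2\le V(v,u)$ and $3A\rho^2/M\le\alpha\epsilon$. Multiply (3) by $A$, and use $f\le f_\delta+\delta$ and the convexity of $h$:
$$AF(x_k)\le Af_\delta(y)+A_{k-1}h(x_{k-1})+\psi_g(v)+V(v,u)+\alpha\epsilon+2\delta A.\tag{7}$$
Next,
$$\begin{aligned}\psi_g(v)+V(v,u)&\overset{(\mathrm i)}\le\psi_g(u_k)+V(u_k,u)=\psi_{g'}(u_k)+2V(u_k,u)+D_k\\&\overset{(\mathrm{ii})}\le\psi_{g'}(x_*)+2V(x_*,u)-2V(x_*,u_k)+D_k .\end{aligned}\tag{8}$$
Here (i) is the definition of $v$, and (ii) is the three-point inequality [14]. Indeed, optimality in (4) gives $\psi_{g'}(u_k)\le\psi_{g'}(x_*)+2\langle\nabla d(u_k)-\nabla d(u),x_*-u_k\rangle$, and this inner product equals $V(x_*,u)-V(x_*,u_k)-V(u_k,u)$.

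Finally, $\alpha(x_*-u)=A_{k-1}(x_{k-1}-y)+\alpha(x_*-y)$. The left inequality in (1), applied at $x_{k-1}$ and at $x_*$, therefore yields
$$Af_\delta(y)+A_{k-1}h(x_{k-1})+\psi_{g'}(x_*)\le A_{k-1}F(x_{k-1})+\alpha F_*+Z_k.\tag{9}$$
Adding (7), (8) and (9) proves the lemma. ∎

**Theorem 1.** *Let*
$$\delta\le\frac{\epsilon^{3/2}}{6\sqrt3\,\sqrt L\,R}\qquad\text{and}\qquad\delta\le\epsilon .$$
*Then, with probability at least $1-3\beta$, the method with update (4) satisfies $F(x_N)-F_*\le4\epsilon$.*

*Proof.* Work on the event of Lemma 2. We have $\sqrt{A_k}-\sqrt{A_{k-1}}\ge\alpha_k/(2\sqrt{A_k})=1/(2\sqrt{L_k})$, so (a) gives
$$A_N\ge\bar A:=\frac{5N^2}{48L}.$$
Take any $k\le N$ with $A_k\ge\bar A$. Sum Lemma 3 over the first $k$ steps, use (b), (c) and $\Phi_0\le2R^2$, and divide by $A_k$:
$$F(x_k)-F_*\le\frac{13R^2}{6\bar A}+2\delta N+\frac32\epsilon .$$
Let $\tau=\max\{t/N,1/3\}\in[1/3,1]$. Then $R^2/\bar A\le\frac45\tau^2\epsilon$. Also $\delta N\le\epsilon/(3\tau)$: for $t\ge1/3$ this is the first hypothesis $\delta\le\epsilon/(3t)$, and for $t<1/3$ it is the second. Thus
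$$F(x_k)-F_*\le\Big(\frac{26}{15}\tau^2+\frac2{3\tau}+\frac32\Big)\epsilon .$$
The bracket is convex in $\tau$ and is at most $3.9$ at both endpoints. Take $k=N$. ∎

**Remark 1.** The condition $\delta\le\epsilon$ follows from the first one unless $\epsilon>108LR^2$. In that case it cannot be omitted. Take $Q=[-1,1]$, $f(x)=5\epsilon x$, $h=0$, $\delta=10\epsilon$ and $L$ small. The constant answer $(-5\epsilon,0)$ is a valid oracle, and both methods stay at $x_0=0$ with error $5\epsilon$.

**Remark 2.** For the original method, Lemma 3 holds with $g'_k=g_k$, $D_k=0$ and $V$ in place of $2V$, and part (a) of Lemma 2 is unchanged. Part (c) would hold if the accepted batch, given the past and $L_k$, consisted of independent oracle outputs. This is what [1] tacitly assumes, so our proof also gives the original claim under that assumption.

The following fact is needed only for the oracle count and for the counterexample.

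**Statement 1.** *In either method, let $\alpha,\alpha^+$ belong to consecutive trials. Then $\alpha/2\le\alpha^+\le\alpha/\sqrt2$ after a rejection, and $\sqrt2\,\alpha\le\alpha^+\le3\alpha$ after an acceptance.*

*Proof.* For a rejection, double $M$ in $\alpha=\frac1{2M}+\sqrt{\frac1{4M^2}+\frac{A_{k-1}}M}$. After an acceptance, $\alpha^+=\frac1M+\sqrt{\frac1{M^2}+2\alpha^2}$, and $1/M\le\alpha$. ∎

**Corollary 1.** *Under the hypotheses of Theorem 1, stop at the first $K\le N$ with $A_K\ge\bar A$. With probability at least $1-3\beta$, we have $F(x_K)-F_*\le4\epsilon$, and the number of stochastic gradients used in all trials is at most*
$$4N+2\log_2\frac{3L}{L_0}+\frac{6\sigma^2\widetilde\Omega}{\epsilon}\Big(\frac7{L_0}+11\bar A\Big).$$
*For $L_0\ge\epsilon/R^2$ this is $O\big(\sqrt{LR^2/\epsilon}+\sigma^2\widetilde\Omega R^2/\epsilon^2\big)$.*

*Proof.* The proof of Theorem 1 covers $k=K$. Step $k$ makes $2+\log_2(L_k/L_{k-1})$ trials, so there are at most $2N+\log_2(3L/L_0)$ in total. Each uses at most $2m\le2+6\sigma^2\widetilde\Omega\alpha/\epsilon$ gradients. By Statement 1, the sum of $\alpha$ over all trials is at most $(2+\sqrt2)(2/L_0+3A_{K-1})\le7/L_0+11\bar A$. ∎

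Up to the factor $\widetilde\Omega$, this is the optimal order [10].

## 3. Counterexample for the method without resampling

In the example below, most stochastic gradients at $x_0$ are zero. The test rejects every batch that contains a nonzero one, so the original method never moves.

**Statement 2.** *Fix $\beta$. For every sufficiently large integer $b$ there is a Euclidean problem in $\mathbb R^2$ with $h=0$, $\delta=0$, bounded noise and $N=b^{10}$, on which the original method gives*
$$F(x_N)-F_*=2^{-22}N^{1/10}\epsilon$$
*with probability $1-O(1/N)$.*

*Proof.* Let $Q$ be the unit disc, $d=\frac12\|\cdot\|_2^2$, $R=2$, $x_0=0$, $\epsilon=1$ and $L=b^{20}/48$. Then $N=b^{10}$ and $\widetilde\Omega=O(\ln b)$. With $p=2^{-22}$, put
$$f(x)=\tfrac L2(x^{(1)})^2-pb\,x^{(2)},$$
so that $F(0)-F_*=pb$. The oracle returns $f(y)$ and $(Ly^{(1)},0)+\xi$, where
$$\xi=(0,0),\ \ (1,-b),\ \ (-b,-b)\qquad\text{with probabilities}\qquad1-p,\ \ \frac{pb}{b+1},\ \ \frac p{b+1}.$$
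Since $\mathbb E\xi=(0,-pb)$, conditions (1) and (2) hold with $\delta=0$ and $\sigma^2=2b^2$. Put $s=3\sigma^2\widetilde\Omega=6b^2\widetilde\Omega$ and $L_0=2s$, which is at most $L$ for large $b$. A trial has batch size $\lceil\mu\rceil$, where $\mu=s\alpha$. In the first trial $\mu=1$.

*An auxiliary run.* Make $5N$ trials with the same rules for $M,\alpha,A,m$, but accept exactly when every $\xi$ in the batch is zero. Statement 1 still applies. Let $\mu_*$ be the absolute constant defined by $3^{20}(1-p)^{\mu_*}=1/4$. Conditionally on the past, the next value $\mu_+$ satisfies the following bounds.

- If $\mu\le1$, rejection has probability $p$, so $\mathbb E\mu_+^{-20}\le(2^{-10}+2^{20}p)\mu^{-20}\le\frac12\mu^{-20}$. If $\mu>1$, then $\mu_+^{-20}\le2^{20}$.
- If $\mu\ge\mu_*$, acceptance has probability at most $(1-p)^{\mu_*}$, so $\mathbb E\mu_+^{20}\le(2^{-10}+\frac14)\mu^{20}\le\frac12\mu^{20}$. If $\mu<\mu_*$, then $\mu_+^{20}\le(3\mu_*)^{20}$.

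Hence $W=\mu^{20}+\mu^{-20}$ obeys $\mathbb EW_+\le\frac12\mathbb EW+C$ with $C=2^{20}+(3\mu_*)^{20}$, and so $\mathbb EW\le2C$ in every trial. By Markov's inequality, with probability at least $1-5N\cdot2C/b^{20}=1-10C/N$,
$$1/b\le\mu\le b\qquad\text{in all }5N\text{ trials}.\tag{10}$$

Assume (10). At least $N$ trials are accepted, since otherwise the last trial would have $\mu\le3^N2^{-2N}<1/b$. Up to the $N$-th acceptance, every trial has
$$m\le b,\qquad A\le Nb/s,\qquad M=A/\alpha^2\le Nb^3s .$$

*The original method makes the same decisions.* Give it the same samples. Suppose inductively that the decisions have agreed so far and that $x_{k-1}=u_{k-1}=0$. Then $y=0$, and $g$ is the mean of the vectors $\xi$ in the batch. If they are all zero, then $v=x=0$ and (3) holds.

Otherwise $mg^{(1)}=i-jb$ for some integers $i,j\ge0$ with $1\le i+j\le b$. This integer is nonzero, so $|g^{(1)}|\ge1/b$. Since $\alpha\|g\|_2\le\sqrt2\,b^2/s<1$, we have $v=-\alpha g$ and $x=-g/M$. Then (3) would imply
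$$\frac{L}{2b^2M^2}-\frac{b^2}M\le f(x)\le-\frac{\|g\|_2^2}{2M}+\frac s{Mm}\le\frac sM .$$
It would follow that $L\le4b^2sM\le4Nb^5s^2=144\,b^{19}\widetilde\Omega^2$. For large $b$ this contradicts $L=b^{20}/48$, so the trial is rejected.

Thus $x_N=0$ whenever (10) holds. ∎

## 4. Conclusion

The estimate of [1] fails for the printed method, even if $4$ is replaced by any other constant. With one additional batch and one additional prox-step per iteration, it holds with the stated constants for every $L_0\le L$, and the constants $L_k$ may still decrease as well as increase. As in [1], the method needs non-random approximate function values, and it uses $L$ to set $N$ and $\Omega$. We have not addressed sampled function values or unbounded feasible sets.

## References

1. A. Tyurin. Adaptive fast gradient method in stochastic optimization tasks. arXiv:1712.00062, 2017.
2. A. Ogal'tsov, A. Tyurin. A heuristic adaptive fast gradient method in stochastic optimization problems. *Comput. Math. Math. Phys.* 60 (2020), 1108–1115; arXiv:1910.04825.
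3. D. Dvinskikh, A. Ogaltsov, A. Gasnikov, P. Dvurechensky, A. Tyurin, V. Spokoiny. Adaptive gradient descent for convex and non-convex stochastic optimization. arXiv:1911.08380.
4. A. Gasnikov, Yu. Nesterov. Universal method for stochastic composite optimization problems. Revised and extended English version, arXiv:1604.05275.
5. L. Nguyen, K. Scheinberg, T. Tran. Stochastic ISTA/FISTA adaptive step search algorithms for convex composite optimization. arXiv:2402.15646.
6. A. Rodomanov, A. Kavis, Y. Wu, K. Antonakopoulos, V. Cevher. Universal gradient methods for stochastic convex optimization. arXiv:2402.03210.
7. Y. Ji, G. Lan. Stochastic auto-conditioned fast gradient methods with optimal rates. arXiv:2604.06525.
8. A. Juditsky, A. Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813.
9. Yu. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.* 103 (2005), 127–152.
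10. G. Lan. An optimal method for stochastic composite optimization. *Math. Program.* 133 (2012), 365–397.
11. A. Juditsky, A. Nemirovski, C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. *Stochastic Systems* 1 (2011), 17–58.
12. A. Iusem, A. Jofré, R. Oliveira, P. Thompson. Variance-based extragradient methods with line search for stochastic variational inequalities. *SIAM J. Optim.* 29 (2019), 175–206.
13. G. Lan, A. Nemirovski, A. Shapiro. Validation analysis of mirror descent stochastic approximation method. *Math. Program.* 134 (2012), 425–458.
14. G. Chen, M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.* 3 (1993), 538–543.
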